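# The Price of Time-Independent Barrier Functions: A Sharp Exponent for Reachability Probabilities of Non-degenerate Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-independent barrier functions satisfying $\mathcal Lv\le\alpha v+\beta$ bound the probability $P$ that a stochastic differential equation (SDE) reaches a target within a finite horizon. They are cheaper to compute than time-dependent ones. This paper determines how much accuracy they can lose, for smooth, uniformly elliptic SDEs on smooth bounded domains. Let $B$ be the best bound that such a function gives. Let $\kappa$ be the size of the antisymmetric part of the generator relative to its symmetric part, and let $K$ measure how atypical the initial state is for a stationary density. We prove that $B\le K^{(1-\gamma)/2}P^{\gamma}$ up to a dimensional constant and logarithmic factors, where $\gamma\in(0,3/4]$ solves
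$$27(1-\gamma)^2=4(1+\kappa^2)\gamma^3 .$$
For reversible systems $\gamma=3/4$. The exponent is optimal for every $\kappa$, as shown by three-dimensional systems with bounded $K$. The proof rests on a dimension-free inequality that compares a non-symmetric diffusion semigroup at two different times.

## 1. Introduction

Barrier functions reduce the estimation of reachability probabilities of SDEs to a search for functions satisfying differential inequalities. The approach goes back to Kushner [1] and became computational in [2]. Finite horizons were treated with time-independent functions in [3, 4] and with time-dependent functions in [5]. Xue [6] gave a common framework for both types. His time-independent condition has the form $\mathcal Lv\le\alpha v+\beta$ and, unlike those of [3, 4], admits $\alpha>0$. His experiments show that time-dependent functions can give better bounds, but lead to larger and less stable semidefinite programs.

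Later work refined the lower bounds of [6] (see [7]) and proved converse theorems. Necessary and sufficient conditions for the infinite horizon are given in [8]. For finite-horizon exit probabilities of uniformly elliptic systems, time-dependent polynomial barriers are arbitrarily accurate [9]. For a time-independent barrier on a finite horizon, the comparisons we know of are numerical [6, 10, 11].

This paper asks the following question. *If the true probability is $P$, how small a bound is one time-independent barrier function guaranteed to certify?*

The best such bound turns out to be essentially the Chernoff bound for the reach time. Chernoff bounds can be reversed for particular classes of distributions [12, 13], but not in general, because the distribution may have much more mass just after the deadline than before it. The main task is therefore to limit how fast a reachability probability can grow with the horizon.

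The contributions are as follows. All of them concern smooth, uniformly elliptic systems on smooth bounded domains.

1. **A power-law guarantee.** The best time-independent bound is at most $K^{(1-\gamma)/2}P^\gamma$, up to a dimensional constant and logarithms (Theorem 2). The irreversibility $\kappa$, which determines $\gamma$, and the initial-state constant $K$ are defined in Section 2. No power-law guarantee holds if only $\alpha\le0$ is allowed (Remark 1).
2. **Optimality.** For every $\kappa\ge0$, the exponent $\gamma$ is attained by systems in $\mathbb R^3$ with bounded $K$ (Theorem 3). The value $3/4$ occurs already for standard Brownian motion and a target made of two balls.
3. **A comparison between two times.** Theorem 1 bounds $\langle f,S_tg\rangle$ by a power of $\langle f,S_{t'}g\rangle$, for nonnegative $f,g$ and the killed semigroup $S_t$. The power depends only on $\kappa$ and $t/t'$. This also transfers bounds on the probability of being in the target at one instant to other instants (Corollary 1).

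Section 2 formulates the problem. Section 3 proves the guarantee and Section 4 its optimality. Section 5 treats linear and gradient systems, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, $e_i$ for the coordinate vectors, and $\overline A$, $\partial A$, $1_A$ for the closure, boundary and indicator of a set $A$. Smooth means $C^\infty$.

## 2. Preliminaries

Consider the system
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n. \tag{1}$$
Its generator is $\mathcal Lv=b\cdot\nabla v+\operatorname{tr}(a\nabla^2v)$, where $a=\frac12\sigma\sigma^\top$. Let $\mathcal X$ be a bounded open constraint set and $\mathcal X_s\subset\mathcal X$ a nonempty compact target. Put $D=\mathcal X\setminus\mathcal X_s$ and let $x_0\in D$. The following assumption is in force throughout.

**Assumption 1.** The functions $b,\sigma$ are smooth, $a$ is positive definite on $\overline D$, and the open set $D$ has smooth boundary $\partial\mathcal X\cup\partial\mathcal X_s$.

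Let $\tau$ be the exit time from $D$. The *reach time* $\tau^*$ equals $\tau$ if $X_\tau\in\partial\mathcal X_s$, and $\infty$ otherwise. Put $F(t)=\mathbb P(\tau^*\le t)$. For a fixed horizon $T>0$, the reachability probability of [6] is
$$P:=\mathbb P^{[0,T]}_{x_0}=F(T).$$
We assume $P>0$.

**Proposition 1** ([6, Corollary 2]). *Suppose that $v\in C^2(\mathbb R^n)$ and $\alpha,\beta\in\mathbb R$ satisfy*
$$\begin{cases}\mathcal Lv\le\alpha v+\beta&\text{on }D,\\ 0\le\alpha v+\beta&\text{on }\partial\mathcal X\cup\partial\mathcal X_s,\\ v\ge1_{\partial\mathcal X_s}&\text{on }\overline D.\end{cases}\tag{2}$$
*Then, for every $t>0$,*
$$F(t)\le\Psi(t):=e^{\alpha t}v(x_0)+\beta\int_0^te^{\alpha r}\,dr .$$

**Definition 1.** The *best time-independent bound* $B$ is the infimum of $\Psi(T)$ over all $(v,\alpha,\beta)$ satisfying (2).

To compare $B$ with $P$, we write the generator in divergence form:
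$$\mathcal Lv=\frac1m\nabla\cdot(mM\nabla v)\ \text{ on }\overline D,\qquad M=a+H,\qquad H^\top=-H. \tag{3}$$
Here $m>0$ and $H$ are smooth on $\overline D$, and $\int_Dm=1$. Such forms are classical; see for example [14]. Every system satisfying Assumption 1 has one (see the Appendix), and $m$ solves the stationary Fokker–Planck equation. The pair $(m,H)$ need not be unique, and our results hold for each choice.

**Definition 2.** Let $p_t$ be the density of $X_t$ on the event $\{t<\tau\}$. The *irreversibility* and the *initial-state constant* are
$$\kappa=\max_{\overline D}\|a^{-1/2}Ha^{-1/2}\|_{\rm op},\qquad K=\max\Big\{1,\ \sup_{0<t\le T}\Big(\frac tT\Big)^{n/2}\int_D\frac{p_t^2}{m}\Big\}.$$

The case $\kappa=0$ is that of reversible systems. The constant $K$ is finite because $p_t\le ct^{-n/2}$. Section 5 bounds it explicitly for linear and gradient systems.

**Definition 3.** The number $\gamma=\gamma(\kappa)$ is the unique root in $(0,1)$ of
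$$27(1-\gamma)^2=4(1+\kappa^2)\gamma^3. \tag{4}$$
For $s>0$, the number $\theta(s)$ is the unique root in $(0,1]$ of
$$\frac{(1-\theta)^2}{\theta}=(1+\kappa^2)\frac{(s-1)^2}{s}. \tag{5}$$

The function $\gamma$ is decreasing. We have $\gamma(0)=3/4$, $\gamma(2)=3/5$, and $\gamma(\kappa)\sim(27/4)^{1/3}\kappa^{-2/3}$ as $\kappa\to\infty$.

## 3. Bounding the Conservatism I: The Guarantee

Subsection 3.1 reduces $B$ to a Laplace transform. Subsection 3.2 compares the system at two times, and Subsection 3.3 combines the two results.

### 3.1 Reduction to a Chernoff Bound

Define
$$C=\inf_{\alpha>0}e^{\alpha T}\,\mathbb E\big[e^{-\alpha\tau^*}\big].$$
Letting $\alpha\to0$ shows that $C\le1$.

**Proposition 2.** *We have $C/e\le B\le C$. Moreover, every number greater than $C$ is certified by (2) with $\alpha>0$, $\beta=0$ and a polynomial $v$.*

*Proof.* For $\alpha>0$, solve $\mathcal Lv=\alpha v$ in $D$ with $v=1$ on $\partial\mathcal X_s$ and $v=0$ on $\partial\mathcal X$. The solution is nonnegative and smooth on $\overline D$ [15, Chapter 6], so it extends smoothly to $\mathbb R^n$. It satisfies (2) with $\beta=0$, and $v(x_0)=\mathbb E[e^{-\alpha\tau^*}]$ by Dynkin's formula. Hence $B\le C$.

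For $\eta>0$, the function $v+\eta$ satisfies the inequalities in (2) with a uniform positive margin. Every polynomial close enough to it in $C^2(\overline D)$ therefore satisfies (2). This proves the last assertion.

Now let $(v,\alpha,\beta)$ satisfy (2), and put $v_0=v(x_0)\ge0$. We show that $C\le e\Psi(T)$.

*Case $\alpha\le0$.* The conditions on $\partial\mathcal X_s$ give $\beta\ge-\alpha$. Also $\Psi'(t)=(\alpha v_0+\beta)e^{\alpha t}$. If $\alpha v_0+\beta<0$, then $\alpha<0$ and $\Psi$ decreases to $-\beta/\alpha\ge1$, so $\Psi(T)\ge1\ge C$. Otherwise $\Psi$ is concave, and Jensen's inequality gives
$$\frac Ce\le\mathbb E[e^{-\tau^*/T}]=\int_0^\infty\frac{e^{-t/T}}{T}F(t)\,dt\le\int_0^\infty\frac{e^{-t/T}}{T}\Psi(t)\,dt\le\Psi(T).$$

*Case $\alpha>0$, $\beta\le0$.* Put $c=-\beta/\alpha\ge0$ and $u=v-c$. Then $\mathcal Lu\le\alpha u$ in $D$, $u\ge0$ on $\partial D$, and $u\ge1-c$ on $\partial\mathcal X_s$. Thus $u(x_0)\ge(1-c)^+\mathbb E[e^{-\alpha\tau^*}]$, and
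$$\Psi(T)=c+e^{\alpha T}u(x_0)\ge c+(1-c)^+C\ge C.$$

*Case $\alpha>0$, $\beta>0$.* Put $\lambda=\max\{\alpha,1/T\}$. Since $v\ge0$, we have $\mathcal Lv\le\lambda v+\beta$. Dynkin's formula gives $\mathbb E[e^{-\lambda\tau^*}]\le v_0+\beta/\lambda$, so $C\le e^{\lambda T}(v_0+\beta/\lambda)$. If $\alpha T\le1$, the right side is $e(v_0+\beta T)\le e\Psi(T)$. If $\alpha T>1$, it is at most $\Psi(T)/(1-e^{-1})\le e\Psi(T)$. ∎

**Remark 1.** The positive values of $\alpha$ admitted in [6] are essential. When $\alpha\le0$, the proof shows that $\Psi$ is either at least $1$, or nonnegative and concave. In both cases $\Psi(T)\ge TF(1)$ for $T\le1$. The bounds of [4], as recalled in [6, Section 3.1], satisfy the same alternative.

Now take Brownian motion with fixed sets and let $T\to0$. Then $P\le e^{-c/T}$ and $K=O(T^{-n/2})$. All these bounds therefore stay above a constant multiple of $1/\ln(1/P)$, whereas Theorem 2 below gives $B\le P^{3/4-o(1)}$.

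### 3.2 Comparing Two Times

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(D,m\,dx)$. The killed semigroup $S_tg(x)=\mathbb E_x[g(X_t);\,t<\tau]$ is a strongly continuous contraction semigroup on this space. Its adjoint $S_t^*$ is the Dirichlet semigroup of (3) with $M^\top$ in place of $M$.

**Theorem 1.** *Let $f,g\in L^2(D,m\,dx)$ be nonnegative, let $t,t'>0$, and put $\theta=\theta(t/t')$. Then*
$$\langle f,S_tg\rangle\le\big(\|f\|\,\|g\|\big)^{1-\theta}\,\langle f,S_{t'}g\rangle^{\theta}.$$

*Proof.* By strong continuity, it suffices to prove the inequality with $f,g$ replaced by $S_\varepsilon^*(f+\varepsilon)$ and $S_\varepsilon(g+\varepsilon)$, where $\varepsilon>0$. We make this replacement and normalize so that $\|f\|=\|g\|=1$. Write $I=\langle f,S_tg\rangle$, $I'=\langle f,S_{t'}g\rangle$ and $s=t/t'$. For $r\in[0,1]$, define
$$U=S_{rt}g,\qquad V=S^*_{(1-r)t}f,\qquad u=S_{rt'}g,\qquad \rho=UV/I .$$
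All integrals in this proof are over $D$ with respect to $m\,dx$. Thus $\int\rho=1$ for each $r$. Put $\xi=\nabla\ln U$, $\eta=\nabla\ln V$ and $\zeta=\nabla\ln u$.

Let $d(x)=\operatorname{dist}(x,\partial D)$. Parabolic regularity, the strong maximum principle and Hopf's lemma [16] show that $U,V,u$ are smooth on $[0,1]\times\overline D$ and lie between two positive multiples of $d$. Their $r$-derivatives are $O(d)$. Hence $\rho=O(d^2)$ and $\xi,\eta,\zeta=O(1/d)$. These estimates justify the differentiations below and make all boundary terms vanish.

*Step 1: three derivatives.* From (3) and its adjoint,
$$\partial_r\rho=\frac tm\nabla\cdot\big(m\rho\,(M\xi-M^\top\eta)\big).$$
Write $|y|_a^2=y\cdot ay=y\cdot My$. Integration by parts gives
$$\begin{aligned}\frac d{dr}\int\rho\ln u&=-t\int\rho\,\zeta\cdot(M\xi-M^\top\eta)-t'\int\rho\,(\xi+\eta-\zeta)\cdot M\zeta\\&=t'\int\rho\Big(|\zeta|_a^2-\zeta\cdot(sM+M^\top)\xi+(s-1)\,\zeta\cdot M^\top\eta\Big).\end{aligned}\tag{6}$$
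The same computation for $U$ and $V$ gives
$$\frac d{dr}\int\rho\ln U=-t\int\rho|\xi|_a^2,\qquad \frac d{dr}\int\rho\ln V=t\int\rho|\eta|_a^2. \tag{7}$$

*Step 2: a monotone quantity.* The matrix $\widetilde H=a^{-1/2}Ha^{-1/2}$ is antisymmetric, so $|c_1y+c_2\widetilde Hy|^2=c_1^2|y|^2+c_2^2|\widetilde Hy|^2$ for real $c_1,c_2$. Consequently
$$|\zeta\cdot(c_1a+c_2H)y|\le(c_1^2+\kappa^2c_2^2)^{1/2}\,|\zeta|_a|y|_a .$$
We apply this to $sM+M^\top=(s+1)a+(s-1)H$ and to $(s-1)M^\top$. The two resulting constants are
$$\lambda_1=\big((s+1)^2+\kappa^2(s-1)^2\big)^{1/2},\qquad \lambda_2=|s-1|(1+\kappa^2)^{1/2},$$
and they satisfy $\lambda_1^2-\lambda_2^2=4s$. Minimizing over $|\zeta|_a$ and then using Cauchy–Schwarz, we see that the bracket in the second line of (6) is at least
$$-\tfrac14\big(\lambda_1|\xi|_a+\lambda_2|\eta|_a\big)^2\ge-\frac{\lambda_1+\lambda_2}{4}\big(\lambda_1|\xi|_a^2+\lambda_2|\eta|_a^2\big).$$
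With $\nu=\lambda_2/(\lambda_1-\lambda_2)\ge0$, the right side equals $-s\big((1+\nu)|\xi|_a^2+\nu|\eta|_a^2\big)$. By (6) and (7), the function
$$\mathcal E(r)=\int\rho\,\big(\ln u-(1+\nu)\ln U+\nu\ln V\big)$$
is therefore nondecreasing.

*Step 3: the endpoints.* At $r=0$ we have $u=U=g$ and $V=I\rho/g$. Since $\int g^2=1$, Jensen's inequality gives
$$\mathcal E(0)=\nu\ln I+\nu\int\rho\ln\frac{\rho}{g^2}\ge\nu\ln I .$$
At $r=1$ we have $V=f$ and $U=I\rho/f$. Since $\int f^2=1$ and $\int uf=I'$, Jensen's inequality gives
$$\mathcal E(1)=-(1+\nu)\ln I+\int\rho\ln\frac{uf}{\rho}-\nu\int\rho\ln\frac{\rho}{f^2}\le-(1+\nu)\ln I+\ln I'.$$
Hence $I\le(I')^{\theta}$ with
$$\theta=\frac1{1+2\nu}=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}.$$
This number satisfies $(1-\theta)^2/\theta=\lambda_2^2/s$, which is (5). ∎

**Remark 2.** For $\kappa=0$ we have $\theta(s)=\min\{s,1/s\}$, and we do not claim this case of Theorem 1 as new. For $t<t'$ it is the continuous-time form of an inequality for symmetric nonnegative matrices that Sağlam [17] proved by an entropy argument. Both directions are closely related to the Benamou–Brenier formula for the entropic cost [18], whose dependence on time is studied in [19]. The curve $\rho$ is the entropic interpolation of that theory. What Theorem 1 adds is the non-symmetric case, with the exponent (5).

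The theorem also applies to the second probability studied in [6],
$$\mathbb P^t_{x_0}=\mathbb P\big(X_t\in\mathcal X_s\text{ and }X_r\in\mathcal X\text{ for all }r<t\big).$$

**Corollary 1.** *Suppose that $a$ is positive definite and (3) holds on all of $\overline{\mathcal X}$. For $\delta>0$, let $\widetilde p_\delta$ be the density at time $\delta$ of the process killed on $\partial\mathcal X$, and put $N^2=\int_{\mathcal X_s}m\cdot\int_{\mathcal X}\widetilde p_\delta^{\,2}/m$. Then, for all $t,T>\delta$,*
$$\mathbb P^t_{x_0}\le N^{1-\theta}\big(\mathbb P^T_{x_0}\big)^{\theta},\qquad\theta=\theta\Big(\frac{t-\delta}{T-\delta}\Big).$$

*Proof.* Apply Theorem 1 on $\mathcal X$, with $f=\widetilde p_\delta/m$, $g=1_{\mathcal X_s}$ and the times $t-\delta$, $T-\delta$. ∎

An upper or lower bound certified at one instant thus gives a bound of the same kind at earlier and later instants.

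### 3.3 Upper-bounding the Best Time-Independent Bound

The cubic (4) arises from a tangent line to $\theta$.

**Lemma 1.** *For $s\ge1$ we have $\theta(s)\ge1-(1-\gamma)s$. Equality holds at $s_*=3/(3-2\gamma)>1$.*

*Proof.* Write $\theta(s)=1-\lambda s$, so that $0\le\lambda<1/s$. Equation (5) becomes
$$\lambda^2=(1+\kappa^2)\Big(1-\frac1s\Big)^2\Big(\frac1s-\lambda\Big). \tag{8}$$
Apply the inequality of arithmetic and geometric means to $\frac12(1-\frac1s)$, $\frac12(1-\frac1s)$ and $\frac1s-\lambda$. This gives $27\lambda^2\le4(1+\kappa^2)(1-\lambda)^3$, and hence $\lambda\le1-\gamma$ by (4).

For $s=s_*$ and $\lambda=1-\gamma$, the three numbers all equal $\gamma/3$. Then (8) reduces to (4), which proves the equality case. ∎

**Theorem 2.** *Under Assumption 1, let $\kappa$ and $K$ belong to any representation (3). Put $\gamma=\gamma(\kappa)$ and $\ell=\ln(eK/P)$. Then*
$$P\le B\le C\le 8e(2e)^{n/2}\,\ell^{\,1+n/4}\,K^{(1-\gamma)/2}\,P^{\gamma}. \tag{9}$$

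*Proof.* The first two inequalities follow from Propositions 1 and 2. Rescaling time leaves $P,C,\kappa,K$ unchanged, so we take $T=1$. Put
$$\delta=\frac1{4\ell},\qquad t'=1-2\delta\ge\frac12,\qquad N=K^{1/2}\delta^{-n/4},\qquad L=\ln\frac NP\ge0.$$
Let $f=p_\delta/m$ and $g(x)=\mathbb P_x(\tau^*\le\delta)$. Then $\|f\|\le N$ and $\|g\|\le1$. By the Markov property,
$$\langle f,S_tg\rangle=F(t+2\delta)-F(t+\delta).$$
In particular $\langle f,S_{t'}g\rangle\le P$.

For $j\ge1$, let $\Delta_j=F(1+j\delta)-F(1+(j-1)\delta)$. Theorem 1 with $t=t'+j\delta$, followed by Lemma 1, gives
$$\Delta_j\le N\exp\big(-L\,\theta(1+j\delta/t')\big)\le Ne^{-\gamma L}e^{\lambda j\delta},\qquad\lambda:=\frac{(1-\gamma)L}{t'} .$$
Choose $\alpha=\lambda+1$. Since $\lambda=(1-\gamma)L+2\lambda\delta$ and $P=Ne^{-L}$, we obtain
$$C\le e^{\alpha}P+\sum_{j\ge1}e^{-\alpha(j-1)\delta}\Delta_j\le Ne^{-\gamma L}\Big(e^{1+2\lambda\delta}+\frac{e^{\lambda\delta}}{1-e^{-\delta}}\Big).$$

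We have $L\le\ell+\frac n4\ln(4\ell)\le(1+\frac n2)\ell$, so $2\lambda\delta\le L/\ell\le1+\frac n2$. Also $(1-e^{-\delta})^{-1}\le1+4\ell$. The bracket is thus at most $8\ell e^{1+n/2}$. Finally,
$$Ne^{-\gamma L}=N^{1-\gamma}P^\gamma\le(4\ell)^{n/4}K^{(1-\gamma)/2}P^\gamma .$$
These estimates give (9). ∎

By Proposition 2, every threshold above the right side of (9) is certified by a single polynomial in $x$. We give no bound on its degree. The constant and the logarithmic factor are not optimized, so (9) is informative when $P$ is small.

## 4. Bounding the Conservatism II: Optimality

This section shows that $\gamma$ cannot be increased, even if the factor in front of $P^\gamma$ may depend arbitrarily on $K$. The construction uses two targets. A tiny one near $x_0$ is reached early with small probability, which penalizes large $\alpha$. A distant one is reached mostly after the deadline, which penalizes small $\alpha$.

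**Theorem 3.** *There is an absolute constant $K_0$ with the following property. For every $\kappa\ge0$ there is a family of systems and sets in $\mathbb R^3$, indexed by large $R$, that satisfy Assumption 1, have irreversibility $\kappa$ and $K\le K_0$ for $T=1$, and obey*
$$P\to0,\qquad\frac{\ln B}{\ln P}\to\gamma(\kappa)\qquad\text{as }R\to\infty .$$

*Proof.* Constants in $O(\cdot)$ may depend on $\kappa$ but not on $R$.

*Step 1: parameters.* Let $s=s_*$ and $\theta=\theta(s_*)$, so that $1-(1-\theta)/s=\gamma$ by Lemma 1. Put
$$\mu=\frac{\kappa(1-\theta)}{(1+\kappa^2)(s-\theta)},\qquad q_\infty=(\kappa\mu,\mu,0)^\top .$$
Then $|q_\infty|<1$. Define
$$\phi(t)=\frac t2\Big|\frac{e_1}t-q_\infty\Big|^2=\frac1{2t}-\kappa\mu+\frac{(1+\kappa^2)\mu^2t}2 .$$
We have $\phi(1)>0$ and
$$2\big(\phi(s)-\theta\phi(1)\big)=\Big(\frac1s-\theta\Big)-2\kappa(1-\theta)\mu+(1+\kappa^2)(s-\theta)\mu^2 .$$
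As a quadratic in $\mu$, the right side has discriminant $4\big[(1+\kappa^2)\theta(s-1)^2/s-(1-\theta)^2\big]$, which vanishes by (5). Our $\mu$ is its double root. Therefore $\phi(s)=\theta\phi(1)$. Set $\varepsilon=e^{-R^2\phi(1)}$.

*Step 2: the system.* Let $x_0=0$. Let $\mathcal X$ be a smooth domain that contains the open $2$-neighbourhood of the segment $[0,Re_1]$ and lies in its open $3$-neighbourhood. Let $\mathcal X_s=A_1\cup A_2$, where
$$A_1=\{x:|x+e_1/R|\le\varepsilon/R\},\qquad A_2=\{x:|x-Re_1|\le1\}.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Put
$$\psi(x)=\chi(x_1)(\mu x_2-4),\qquad J=e_2e_1^\top-e_1e_2^\top,\qquad q=(\mathrm{Id}+\kappa J^\top)\nabla\psi .$$
The system is
$$dX_t=Rq(X_t)\,dt+dW_t .$$
It has the form (3) with $M=\frac12(\mathrm{Id}+\kappa J)$ and $m$ proportional to $m_0=e^{2R\psi}$, so its irreversibility is $\kappa$. Steps 4 and 5 use only the following properties of the drift:
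$$|q|=O(1)\text{ on }\mathcal X,\qquad q=0\text{ for }x_1\le2,\qquad q=q_\infty\text{ for }x_1\ge3. \tag{10}$$

*Step 3: $K$ is bounded.* On $\mathcal X$ we have $\psi\le0$, and $\psi\le-1$ where $x_1\ge3$. Hence $Z=\int_Dm_0$ is bounded by an absolute constant.

Let $g\ge0$ have norm $1$ in $L^2(\mathcal X,m_0\,dx)$, and let $u(t,\cdot)$ be its image under the semigroup killed only on $\partial\mathcal X$. That semigroup is a contraction. In the unit ball, $m_0=1$ and $u$ solves the heat equation. For $t\le1$, the interior estimate for the heat equation gives
$$\Big(\int_Dp_t\,g\Big)^2\le u(t,0)^2\le ct^{-5/2}\int_0^t\!\!\int_{|x|<\sqrt t}u^2\le ct^{-3/2}.$$
By duality, $\int_Dp_t^2/m_0\le ct^{-3/2}$. Thus $K\le\max\{1,cZ\}\le K_0$.

*Step 4: the near target.* A three-dimensional Brownian motion started at distance $d$ from the centre of a ball of radius $\varrho<d$ hits the ball by time $t$ with probability
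$$\frac{2\varrho}{d}\,\Phi\Big(-\frac{d-\varrho}{\sqrt t}\Big),$$
where $\Phi$ is the standard normal distribution function [20]. From the origin, it therefore hits $A_1$ by time $R^{-2}$ with probability at least $2\Phi(-1)\varepsilon>0.3\,\varepsilon$. The probability that it leaves the unit ball and later hits $A_1$ is at most $\varepsilon/(R-1)$. Since $X$ is a Brownian motion in the unit ball, for large $R$ we get
$$F(R^{-2})\ge\varepsilon/4. \tag{11}$$

For an upper bound, fix a smooth cutoff $\varphi\ge0$ that equals $1$ for $|x|\le\frac12$ and $0$ for $|x|\ge1$. The function $w(x)=\varepsilon\varphi(x)/|Rx+e_1|$ equals $1$ on $\partial A_1$ and $\varepsilon$ at the origin. It is harmonic in $D\cap\{|x|<\frac12\}$, and $\mathcal Lw=O(\varepsilon)$ on $D$. Dynkin's formula gives
$$\mathbb P(\tau\le1,\ X_\tau\in A_1)=O(\varepsilon). \tag{12}$$

*Step 5: the far target.* Now let $w(x)=\exp\big(R(e_1-q_\infty)\cdot x\big)$ and $\lambda=\frac12(1-|q_\infty|^2)>0$. Where $x_1\ge3$, we have $\mathcal Lw=\lambda R^2w$. The rest of $\mathcal X$ is bounded uniformly in $R$, so $\mathcal Lw\le e^{O(R)}$ there. Dynkin's formula for $e^{-\lambda R^2t}w(X_t)$ gives
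$$\mathbb E[w(X_{\tau\wedge1})]\le e^{\lambda R^2+O(R)}.$$
On $A_2$ we have $w\ge e^{(1-\kappa\mu)R^2-O(R)}$. Since $1-\kappa\mu-\lambda=\phi(1)$, it follows that
$$\mathbb P(\tau\le1,\ X_\tau\in A_2)\le\varepsilon e^{O(R)}. \tag{13}$$

For a lower bound at the later time $s$, consider the event
$$E=\{|X_t-tRe_1/s|\le1\text{ for all }t\le s\}.$$
On $E$ the path stays in $\mathcal X$ and ends in $A_2$, so $\tau^*\le s$. We may cut off $q$ outside $\mathcal X$ so that it is $O(1)$ everywhere. Let $\mathbb Q$ be the measure under which $\widetilde W_t=X_t-tRe_1/s$ is a Brownian motion on $[0,s]$. Then $\mathbb Q(E)$ is positive and independent of $R$. By Girsanov's theorem,
$$\ln\frac{d\mathbb P}{d\mathbb Q}=R\int_0^s\Big(q(X_t)-\frac{e_1}s\Big)\cdot d\widetilde W_t-\frac{R^2}2\int_0^s\Big|q(X_t)-\frac{e_1}s\Big|^2dt .$$
The first term has norm $O(R)$ in $L^2(\mathbb Q)$. On $E$ we have $q(X_t)=q_\infty$ for $t\ge4s/R$, so the subtracted term is $R^2\phi(s)+O(R)$. Jensen's inequality under $\mathbb Q(\cdot\mid E)$ now gives
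$$F(s)\ge\mathbb P(E)\ge e^{-R^2\phi(s)-O(R)}=\varepsilon^{\theta}e^{-O(R)}. \tag{14}$$

*Step 6: conclusion.* By (11)–(13), $\ln P=\ln\varepsilon+O(R)$.

For all $\alpha,t>0$ we have $e^{\alpha}\mathbb E[e^{-\alpha\tau^*}]\ge e^{\alpha(1-t)}F(t)$. Choose $\omega\in(0,1)$ with $(1-\omega)R^{-2}+\omega s=1$, so that $\omega=1/s+O(R^{-2})$. Take the geometric mean of the inequalities at $t=R^{-2}$ and $t=s$, with weights $1-\omega$ and $\omega$. The parameter $\alpha$ cancels. Proposition 2, (11) and (14) then give
$$eB\ge C\ge F(R^{-2})^{1-\omega}F(s)^{\omega}\ge\varepsilon^{1-(1-\theta)/s}e^{-O(R)}=\varepsilon^{\gamma}e^{-O(R)}.$$
Since $\ln\varepsilon=-R^2\phi(1)$, this shows that $\limsup\ln B/\ln P\le\gamma$. Theorem 2 and Step 3 give $\liminf\ln B/\ln P\ge\gamma$. ∎

**Remark 3.** For $\kappa=0$ we have $q_\infty=0$, so $q\equiv0$ also satisfies (10). With constant $m$, this choice has $K=O(R)$. Hence $\ln B/\ln P\to3/4$ for standard Brownian motion with the sets above.

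**Remark 4.** The dependence on $K$ cannot be removed, even for reversible systems. For any value of the parameter $\kappa$ in Step 1, the gradient field $q=\nabla\big(\chi(x_1)\,q_\infty\cdot x\big)$ satisfies (10). The resulting systems are reversible and have $\limsup\ln B/\ln P\le\gamma(\kappa)$, which can be arbitrarily small. We do not claim that the power of $K$ in (9) is optimal.

## 5. Examples

This section evaluates $\kappa$ and bounds $K$ for two standard classes. The sets are arbitrary, subject to the assumptions of Section 2.

**Example 1 (Stable linear systems).** Let $dX_t=AX_t\,dt+\sigma\,dW_t$, with $A$ Hurwitz and $Q=\sigma\sigma^\top$ positive definite. Let $\Sigma$ solve $A\Sigma+\Sigma A^\top+Q=0$. Then (3) holds with $M=-\Sigma A^\top$ and $m$ proportional to the $\mathcal N(0,\Sigma)$ density. Thus
$$\kappa=\big\|Q^{-1/2}(A\Sigma-\Sigma A^\top)Q^{-1/2}\big\|_{\rm op}.$$
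The unkilled process has law $\mathcal N(e^{At}x_0,\Sigma_t)$, where $\Sigma_t=\Sigma-e^{At}\Sigma e^{A^\top t}$. The integral $\int_Dp_t^2/m$ is at most the maximum ratio of this density to the $\mathcal N(0,\Sigma)$ density. Completing the square gives
$$K\le e^{x_0^\top\Sigma^{-1}x_0/2}\sup_{0<t\le T}\Big(\frac tT\Big)^{n/2}\Big(\frac{\det\Sigma}{\det\Sigma_t}\Big)^{1/2}.$$
Neither expression involves $\mathcal X$ or $\mathcal X_s$. For $x_0=0$, neither changes when the noise is rescaled.

For instance, take
$$A=\begin{pmatrix}-1&2\\-2&-1\end{pmatrix},\qquad\sigma=\sqrt\varepsilon\,\mathrm{Id},\qquad x_0=0,\qquad T=1.$$
Then $\kappa=2$ and $K\le(1-e^{-2})^{-1}$. So $B\le cP^{3/5}\ln^{3/2}(e/P)$, with one constant $c$ for all noise levels and all sets.

**Example 2 (Gradient systems with small noise).** Let $dX_t=-\nabla G(X_t)\,dt+\sqrt\varepsilon\,dW_t$, where $G$ is smooth and need not be convex. Fix the sets and $T$, and suppose that $x_0$ minimizes $G$ on $\overline D$. Here $m\propto e^{-2G/\varepsilon}$ and $\kappa=0$.

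Let $\Lambda=\max_{\overline D}(\Delta G)^+$. The Girsanov density of $X$ on $[0,t]$, relative to the driftless process, is
$$\exp\Big(-\frac{G(X_t)-G(x_0)}{\varepsilon}+\int_0^t\Big(\frac{\Delta G}2-\frac{|\nabla G|^2}{2\varepsilon}\Big)(X_r)\,dr\Big).$$
It is at most $e^{\Lambda t/2}$ on $\{t<\tau\}$. By reversibility,
$$\int_D\frac{p_t^2}m=\frac{p_{2t}(x_0)}{m(x_0)}\le\operatorname{vol}(D)\,e^{\Lambda t}(4\pi\varepsilon t)^{-n/2}.$$
Thus $K=O(\varepsilon^{-n/2})$. Since $x_0$ is an equilibrium, Grönwall's inequality and the Gaussian tail bound give $P\le e^{-c/\varepsilon}$ for small $\varepsilon$. Theorem 2 yields
$$\liminf_{\varepsilon\to0}\frac{\ln B}{\ln P}\ge\frac34 .$$
A time-independent barrier therefore recovers at least three quarters of the exponential decay rate of $P$.

## 6. Conclusion

For smooth, uniformly elliptic SDEs on smooth bounded domains, with fixed dimension and bounded initial-state constant, one time-independent barrier function certifies the bound $P^{\gamma(\kappa)-o(1)}$ as $P\to0$. Three-dimensional examples show that no larger exponent holds in general. The exponent is $3/4$ for reversible systems and decays like $\kappa^{-2/3}$ for strongly irreversible ones. The guarantee requires the positive values of $\alpha$ admitted in [6].

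Two questions remain. The first is whether some power law survives for hypoelliptic systems, where $\kappa$ is in general infinite. The second is which conditions on the sets force a better exponent, since the extremal examples use a disconnected target.

## Appendix: Existence of the Divergence Form

Identity (3) is equivalent to
$$mb_j-\sum_i\partial_i(ma_{ij})=\sum_i\partial_i(mH_{ij}),\qquad j=1,\dots,n. \tag{15}$$
For $n=1$, take $H=0$ and $m=a^{-1}\exp\int b/a$ on each component of $D$.

For $n\ge2$, modify $a$ and $b$ outside $\overline D$ so that they are smooth and periodic, with $a$ positive definite everywhere. The resulting diffusion on a torus has a smooth positive invariant density $m$. The stationary Fokker–Planck equation says that the vector field on the left of (15) is divergence-free on $\mathbb R^n$. By the Poincaré lemma, it is the divergence of a smooth antisymmetric matrix field, which we take as $mH$.

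In both cases, multiplying $m$ by a constant preserves (15) and achieves $\int_Dm=1$.
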